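\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\fem}{\mathcal{C}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\semi}[1]{\lvert #1\rvert_{H^1}}
\newcommand{\scpr}[1]{\langle #1\rangle}
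\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{Conditioning and Repair of Refinement Masks\\ for Multilevel CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive multilevel CNNs represent the solution of a diffusion equation by hat functions from several dyadic grids, which are selected by a $0/1$-mask. Since the mask is a network output, it need not have the structure assumed in multigrid theory. We ask how badly conditioned a mask can be and how many pixels have to be added to repair it.

For masks that contain the parents of all their pixels, the condition number is shown to be equivalent to the inverse spectral gap of the signless Laplacian of the unrefined edges. On $L$ levels in the plane its worst order is $16^L$, the square of the single-level value. This order is attained by the refinement rule of the architecture. For arbitrary masks with $n$ pixels the worst condition number is $\exp(\Theta(n))$, whatever the number of levels, and hence doubly exponential in $L$.

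These instabilities can always be removed at a small price. For every $\delta\in(0,1]$, every mask with $n$ pixels can be enlarged by at most $\delta n$ pixels such that its condition number is at most $\exp(C\delta^{-2})$. Local multigrid then contracts uniformly in the mask and in the number of levels. The bound cannot be lowered below $\exp(c\delta^{-1})$.
\end{abstract}

\section{Introduction}

Neural networks for parametric partial differential equations often predict finite element coefficients on several grids at once. Convolutional neural networks (CNNs) of this type can emulate multigrid on uniform meshes~\cite{HGE}. The conditioning of the representation also affects the training and the attainable floating point accuracy~\cite{BDDO}. Sch\"utte and Eigel~\cite{SE} made the multilevel architecture adaptive by multiplying each coefficient image with a $0/1$-mask, which the network derives from its own prediction of an error estimator. In their experiments the predicted masks differ from those in the training data. One therefore has to reckon with masks that no mesh generator would produce.

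The hat functions of all levels together form a uniformly stable frame of $H_0^1$. This is the optimality of the BPX preconditioner~\cite{BPX,DK,BY,Oswald}; see~\cite{Griebel} for the associated semidefinite systems. Uniform stability is also known for subfamilies attached to structured local refinements, e.g.\ the nested selections in~\cite{DK,BY,Oswald}, bisection grids in~\cite{CNX} and hierarchical splines under mesh conditions in~\cite{BCGV}. It is well known that selection can destroy stability. In the plane, the hierarchical basis has a condition number of order $L^2$~\cite{Yserentant}, and a single level has one of order $4^L$. In~\cite{DDP}, different frames based on two-level splits are constructed, which remain stable under taking subsets. The related algebraic problem of keeping hierarchical spline generators linearly independent is treated in~\cite{AMP}. We know of no work that determines the worst conditioning of a family of multilevel hat functions or its distance to a stable family.

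\subsection{Masked multilevel approach}

A \emph{mask} $S$ is a finite set of \emph{pixels}, each of which stands for one hat function on a dyadic triangulation of the unit square. Let $\Lambda(S)$ be the smallest constant such that every function $v$ in the span of these hat functions has a coefficient vector $\bfv\in\R^S$ with
\[
  \norm{\bfv}^2\le \Lambda(S)\,\semi{v}^2 .
\]
Up to constants, $\Lambda(S)$ is the condition number of the multilevel stiffness matrix on the complement of its kernel. It is also the number of local multigrid cycles needed to halve the error in the worst case (Theorem~\ref{thm:solver}). The question of this paper is the following.
\begin{center}
\emph{How large can $\Lambda(S)$ be, and how many additional pixels make it bounded?}
\end{center}
We call a mask \emph{hereditary} if it contains the parents of its pixels. The refinement rule of~\cite{SE} produces hereditary masks when it is applied to a tree of triangles, and we call these \emph{tree masks}. Precise definitions are given in Section~\ref{sec:notation}.

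\begin{theorem}[Conditioning and repair of masks]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item Every hereditary mask satisfies $c/\gamma(S)\le\Lambda(S)\le C/\gamma(S)$, where $\gamma(S)$ is the spectral gap of the signless Laplacian of its unrefined edges (Definition~\ref{def:gap}). The maximum of $\Lambda$ over the hereditary masks on $L$ levels is of order $16^L$. So is the maximum over the tree masks.
\item Every mask satisfies $\Lambda(S)\le e^{C|S|}$. For every $L\ge4$ there is a mask on $L$ levels that spans the full finite element space of level $L$ and has $\Lambda(S)\ge c\,e^{c|S|}$.
\item For every mask $S$ and every $\delta\in(0,1]$ there is a mask $S'\supset S$ with the same finest level and
\[
  |S'|\le(1+\delta)|S|,\qquad \Lambda(S')\le e^{C/\delta^2}.
\]
For every $\delta\in(0,1]$ there are arbitrarily large masks $S$ such that each $S'\supset S$ with $|S'|\le(1+\delta)|S|$ has $\Lambda(S')\ge c\,e^{c/\delta}$.
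\end{enumerate}
\end{theorem}

The instabilities come from interpolation constraints. At a point where all active fine hat functions vanish, the coarse part of any representation of $v$ has to interpolate $v$. For hereditary masks only nodes and edge midpoints matter, and solving the constraints along a path leads to linear growth. For general masks quarter points occur, and the growth becomes geometric.

For the repair, it is too expensive to add all ancestors of all pixels, since this can multiply $|S|$ by $L$. We instead construct a stable mask of linear size around $S$ and keep only a small separator of it. The remaining constraints split into small integer systems.

\subsection{Main contributions}

Part (i) is a necessary and sufficient stability criterion, and no grading of the mesh is assumed. Parts (ii) and (iii) require no structure at all, and their constants do not depend on the number of levels.

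The results also delimit the contraction factor $cL/(1+cL)$ in~\cite[Theorem~3.2]{SE}. That theorem assumes a positive lower bound for the spectrum of the multilevel stiffness matrix. The matrix is singular once a hat function and its seven children are active, so the relevant quantity is its smallest nonzero eigenvalue. By part (i), no constant $c$ serves all tree masks on all numbers of levels. One additional local operation on tree masks removes the problem and gives a contraction factor independent of $L$.

\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:solver} relates $\Lambda(S)$ to the multigrid solver. Section~\ref{sec:stability} contains the stability criterion and the lower bounds. The repair and the general upper bound follow in Section~\ref{sec:repair}, and open points are listed in Section~\ref{sec:outlook}. The examples are verified in Appendix~\ref{app:examples}, and the two geometric lemmas of the repair are proved in Appendix~\ref{app:repair}.

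\section{Multilevel discretization and notation}\label{sec:notation}

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\simeq b$ if $a\lesssim b\lesssim a$. In statements that involve the differential operator or the solver, $C$ may also depend on the bounds for $\kappa$ and on the damping parameter. The norm $\norm{\cdot}$ is Euclidean, and distances in the plane are measured in the maximum norm.

\subsection{Problem setting}

Let $D=(0,1)^2$. For a parameter $\bfy$ we seek $u\in H_0^1(D)$ with
\[
  a(u,w)\coloneqq\int_D\kappa(\cdot,\bfy)\scpr{\nabla u,\nabla w}\,\mathrm dx=f(w)\qquad\text{for all }w\in H_0^1(D).
\]
The coefficient is assumed to be Lipschitz continuous and bounded above and below by positive constants, uniformly in $\bfy$. We set $\norm{v}_a^2\coloneqq a(v,v)$ and $\semi{v}\coloneqq\norm{\nabla v}_{L^2}$.

For $k\ge0$ let $h_k\coloneqq2^{-k}$. The mesh $\T_k$ consists of the closed triangles obtained by cutting the grid squares of side $h_k$ in direction $(1,1)$. Each triangle has three \emph{corner children} and one \emph{middle child} in $\T_{k+1}$. Let $\N_k$ be the set of interior nodes, $\varphi_x^k$ the hat function at $x\in\N_k$, and $U^k$ the span of these functions, so that $U^0=\{0\}$. With the sum running over the six neighbours $y$ of $x$ in $\T_k$, we have
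\begin{equation}\label{eq:refinement}
  2\varphi^k_x-2\varphi^{k+1}_x-\sum_y\varphi^{k+1}_{(x+y)/2}=0 .
\end{equation}

For a finite set $X$ of points let $\norm{w}_X^2\coloneqq\sum_{x\in X}w(x)^2$. For $w\in U^k$, the number $\semi{w}^2$ is the sum of the squared differences of $w$ along the horizontal and vertical edges of $\T_k$, and
\begin{equation}\label{eq:scaling}
  \semi{w}\lesssim\norm{w}_{\N_k}\simeq h_k^{-1}\norm{w}_{L^2}.
\end{equation}
Two classical estimates are used without proof, see~\cite{Xu,BY,Oswald}. With the $L^2$-projections $\Pi_k$ onto $U^k$, they read
\begin{align}
  \sum_{k\ge0}h_k^{-2}\norm{v-\Pi_kv}_{L^2}^2&\lesssim\semi{v}^2&&\text{for }v\in H_0^1(D),\label{eq:bpx}\\
  |a(v,w)|&\lesssim2^{-|j-k|/2}\norm{v}_{\N_k}\norm{w}_{\N_j}&&\text{for }v\in U^k,\ w\in U^j.\label{eq:scs}
\end{align}

\subsection{Masks}

A \emph{pixel} is a pair $(k,x)$ with \emph{level} $k\ge1$ and \emph{position} $x\in\N_k$. Its \emph{parents} are the pixels $(k-1,y)$ with $\varphi^{k-1}_y(x)\ne0$. A \emph{mask} $S$ is a finite nonempty set of pixels. These pixels and their hat functions are called \emph{active}, and their largest level is the \emph{depth} of $S$. We write
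\[
  S_k\coloneqq\{x:(k,x)\in S\},\qquad H_k\coloneqq\N_k\setminus S_k,\qquad S^{\ge t}\coloneqq\{(k,x)\in S:k\ge t\}.
\]
The elements of $H_k$ are the \emph{holes} of level $k$.

For $\bfv\in\R^S$ define the level components, their \emph{partial sums} and the represented function by
\[
  v^k\coloneqq\sum_{x\in S_k}\bfv_{k,x}\varphi_x^k,\qquad w_k\coloneqq\sum_{j\le k}v^j,\qquad\fem(\bfv)\coloneqq\sum_kv^k .
\]
We call $\bfv$ a \emph{representation} of $\fem(\bfv)$ and set $V_S\coloneqq\fem(\R^S)$.

\begin{definition}[Stability constant]
$\Lambda(S)$ is the smallest number such that every $v\in V_S$ has a representation $\bfv\in\R^S$ with $\norm{\bfv}^2\le\Lambda(S)\semi{v}^2$.
\end{definition}

Estimate~\eqref{eq:scs} with $\kappa=1$ gives, for every mask,
\begin{equation}\label{eq:bessel}
  \semi{\fem(\bfv)}\lesssim\norm{\bfv},\qquad\text{and hence}\qquad\Lambda(S)\gtrsim1 .
\end{equation}
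All our lower bounds use the following consequence of~\eqref{eq:scaling}. If $v=\fem(\bfv)$ lies in $U^{k+2}$, then
\begin{equation}\label{eq:tail}
  \norm{v-w_k}_{\N_k}\le\norm{v-w_k}_{\N_{k+2}}\lesssim h_k^{-1}\sum_{j>k}\norm{v^j}_{L^2}\lesssim\sum_{j>k}2^{k-j}\norm{v^j}_{\N_j}\lesssim\norm{\bfv}.
\end{equation}

\begin{definition}[Hereditary \& filled masks]
A mask is \emph{hereditary} if all parents of its pixels are active. It is \emph{filled} if it is hereditary and, for all $k$, every edge of $\T_k$ with both endpoints in $S_{k+1}$ has its midpoint in $S_{k+1}$.
\end{definition}

\subsection{Mesh refinement}

The refinement step in~\cite[Section~2.4]{SE} activates the hat functions of level $k+1$ that overlap a marked triangle of level $k$. We take these to be the functions that do not vanish identically on the triangle, in agreement with the $3\times3$ transposed convolution in~\cite[Appendix~D.3]{SE}. Sets of marked triangles $\M_k\subset\T_k$, $1\le k<L$, thus generate the mask
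\begin{equation}\label{eq:rule}
  S_1=\N_1,\qquad S_{k+1}=\N_{k+1}\cap\bigcup_{T\in\M_k}T .
\end{equation}
There are two natural choices for the triangles that may be marked, and we treat both.

\begin{definition}[Tree \& support masks]
The mask~\eqref{eq:rule} is a \emph{tree mask} if every $T\in\M_{k+1}$, $k\ge1$, is a child of a triangle in $\M_k$. It is a \emph{support mask} if every such $T$ is a child of a triangle in $\M_k$ or has a vertex in $S_{k+1}$.
\end{definition}

Tree masks are hereditary. Indeed, the parents of a pixel $(k+1,x)$ with $x\in T\in\M_k$ sit at vertices of $T$, and for $k>1$ these lie in the marked parent of $T$.

\section{Solving on masked grids}\label{sec:solver}

Let $S$ have depth $L$. Let $A$ be the stiffness matrix of $a$ for the active hat functions, with level blocks $A_{kj}$, and let $\bff$ be the load vector. One cycle of the local multigrid iteration of~\cite[Section~3 and Appendix~B.2]{SE} consists of the updates
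\begin{equation}\label{eq:lmg}
  \bfu^k\gets\bfu^k+\omega(\bff-A\bfu)^k\qquad\text{for }k=L,\dots,1\text{ and then }k=1,\dots,L .
\end{equation}
We fix $\omega>0$, independently of the mask, such that $\omega\norm{A_{kk}}\le1$ for all $k$. For instance, $\omega=1/(8\sup\kappa)$ will do. Let $\rho(S)$ be the norm of the error propagation operator of one cycle on $(V_S,\norm{\cdot}_a)$. The next statement is of standard type, cf.~\cite{Xu,GO}. We include the proof because both inequalities are needed for arbitrary masks.

\begin{theorem}[Contraction of local multigrid]\label{thm:solver}
Every mask satisfies $1-\rho(S)\simeq1/\Lambda(S)$. The worst error reduction after $m$ cycles is exactly $\rho(S)^m$.
\end{theorem}

\begin{proof}
Let $E$ be the error propagation operator of the first half of the cycle. Each update acts on the error by an $a$-selfadjoint operator, so the whole cycle acts by $E^*E$. This gives $\rho(S)=\norm{E}_a^2$ and the second claim.

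Let $e\in V_S$ be the initial error and $\bfg\coloneqq(a(e,\varphi^k_x))_{(k,x)\in S}$. Let $\bfr^k$ be the residual on level $k$ when this level is first visited. Then
\[
  \bfg^k=\bfr^k+\omega\sum_{j>k}A_{kj}\bfr^j ,
\]
and~\eqref{eq:scs} yields $\norm{\bfg}\lesssim\norm{\bfr}$. Conversely, $\norm{\bfr}\le2\norm{\bfg}$ follows from
\[
  \scpr{\bfg,\bfr}=\norm{\bfr}^2+\frac\omega2\Big(\scpr{A\bfr,\bfr}-\sum_k\scpr{A_{kk}\bfr^k,\bfr^k}\Big)\ge\frac12\norm{\bfr}^2 .
\]
The update on level $k$ lowers the squared error by $2\omega\norm{\bfr^k}^2-\omega^2\scpr{A_{kk}\bfr^k,\bfr^k}\simeq\norm{\bfr^k}^2$. Therefore $\norm{e}_a^2-\norm{Ee}_a^2\simeq\norm{\bfg}^2$. The minimum of $\norm{\bfg}^2/\norm{e}_a^2$ is the smallest nonzero eigenvalue of $A$. It is equivalent to $1/\Lambda(S)$, since $\ker A=\ker\fem$ and $\norm{\cdot}_a\simeq\semi{\cdot}$.
\end{proof}

\begin{remark}
The Lipschitz continuity of $\kappa$ enters only through $\norm{\bfg}\lesssim\norm{\bfr}$. For merely measurable $\kappa$ with the same bounds, we still have $1-\rho(S)\lesssim1/\Lambda(S)$. By~\eqref{eq:bessel}, the ratio of the extreme nonzero eigenvalues of $A$ is also still equivalent to $\Lambda(S)$.
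\end{remark}

\section{Stability results}\label{sec:stability}

\subsection{Hereditary masks}

\begin{definition}[Hole graph \& spectral gap]\label{def:gap}
Let $S$ be hereditary and $X_k\coloneqq\N_k\cap S_{k+1}$. Let $\E_k$ be the set of edges of $\T_k$ that have an endpoint in $X_k$ and their midpoint in $H_{k+1}$. We identify $z\in\R^{X_k}$ with the function in $U^k$ that has these values on $X_k$ and vanishes at all other nodes, and set
\[
  B_k\colon\R^{X_k}\to\R^{\E_k},\qquad(B_kz)_{xy}\coloneqq z(x)+z(y).
\]
The \emph{hole graph} of level $k$ has the vertex set $X_k$ and those edges of $\E_k$ that join two nodes of $X_k$. The \emph{spectral gap} $\gamma(S)$ is the minimum of $1$ and all nonzero eigenvalues of the matrices $B_k^\intercal B_k$, $k\ge1$.
\end{definition}

The matrix $B_k^\intercal B_k$ is the signless Laplacian of the hole graph, with a zero boundary condition on the edges that leave $X_k$. Its small eigenvalues detect nearly bipartite, weakly attached parts of the graph, cf.~\cite{DR}. The following lemma shows that heredity keeps fine scales away from the holes.

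\begin{lemma}[Values at holes]\label{lem:holes}
Let $S$ be hereditary, $k\ge0$ and $x\in H_{k+1}$. Then $x\in H_j$ for all $j>k$. Every $v\in V_S$ is affine on each triangle of $\T_{k+2}$ with vertex $x$, and every representation of $v$ satisfies $w_k(x)=v(x)$.
\end{lemma}

\begin{proof}
We claim that for $j>k$ all $y\in\N_j$ with $\varphi^{k+1}_x(y)\ne0$ belong to $H_j$. For $j=k+1$ this concerns only $y=x$. If $y\in\N_{j+1}$ and
\[
  0\ne\varphi_x^{k+1}(y)=\sum_{y'\in\N_j}\varphi^{k+1}_x(y')\,\varphi^j_{y'}(y),
\]
then $(j+1,y)$ has an inactive parent by induction, so it is inactive. This proves the claim.

Since $\varphi_x^{k+1}\ge\frac12$ on $\supp\varphi_x^{k+2}$, all active hat functions of level at least $k+2$ vanish on this patch. Those of level $k+1$ vanish at $x$.
\end{proof}

\begin{theorem}[Stability criterion]\label{thm:criterion}
Every hereditary mask satisfies $\Lambda(S)\simeq1/\gamma(S)$.
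\end{theorem}

\begin{proof}
Let $L$ be the depth of $S$ and $\gamma\coloneqq\gamma(S)$. The holes of level $k+1$ are the nodes in $\N_k\setminus X_k$, the midpoints of the edges in $\E_k$, and midpoints of some edges without an endpoint in $X_k$. Hence
\begin{equation}\label{eq:kerB}
  \ker B_k=\{z\in U^k: z=0\text{ on }H_{k+1}\}.
\end{equation}

\textbf{Upper bound.} Let $v\in V_S$ and $\varepsilon_k\coloneqq h_k^{-1}\norm{v-\Pi_kv}_{L^2}$. Fix any representation of $v$, with partial sums $\tilde w_k$, and let $1\le k<L$. By Lemma~\ref{lem:holes}, $v-\Pi_kv$ is affine on the triangles of $\T_{k+2}$ around each $x\in H_{k+1}$. These patches do not overlap, so scaling gives
\[
  \norm{v-\Pi_kv}_{H_{k+1}}\lesssim\varepsilon_k .
\]
By the same lemma, $\tilde z\coloneqq\tilde w_k-\Pi_kv\in U^k$ agrees with $v-\Pi_kv$ on $H_{k+1}$.

Write $\tilde z=z'+z''$ with $z'\in\R^{X_k}$ and $z''=0$ on $X_k$. Since $\N_k\setminus X_k\subset H_{k+1}$, we have $\norm{z''}_{\N_k}\lesssim\varepsilon_k$. The identity
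\[
  (B_kz')_{xy}=2\tilde z\big(\tfrac{x+y}2\big)-z''(x)-z''(y)
\]
then shows $\norm{B_kz'}\lesssim\varepsilon_k$. Let $z_k$ be the sum of $z''$ and the orthogonal projection of $z'$ onto $(\ker B_k)^\perp$. By~\eqref{eq:kerB},
\[
  z_k=v-\Pi_kv\ \text{ on }H_{k+1},\qquad\norm{z_k}_{\N_k}^2\lesssim\varepsilon_k^2/\gamma .
\]

Put $z_0\coloneqq z_L\coloneqq0$ and $w_k\coloneqq\Pi_kv+z_k$. Then $w_0=0$ and $w_L=v$. Moreover, $w_k=v$ on $H_{k+1}$ for $0\le k\le L$, where the case $k=0$ is contained in Lemma~\ref{lem:holes}. As $H_k\subset H_{k+1}$, the function $v^k\coloneqq w_k-w_{k-1}\in U^k$ vanishes on $H_k$. The $v^k$ therefore define a representation $\bfv\in\R^S$ of $v$. By~\eqref{eq:scaling} and~\eqref{eq:bpx},
\[
  \norm{\bfv}^2=\sum_{k=1}^L\norm{v^k}_{\N_k}^2\lesssim\sum_{k=0}^L\big(\varepsilon_k^2+\norm{z_k}_{\N_k}^2\big)\lesssim\semi{v}^2/\gamma .
\]

\textbf{Lower bound.} By~\eqref{eq:bessel} we may assume $\gamma<1$. Let $z\in\R^{X_k}$ be a unit eigenvector of some $B_k^\intercal B_k$ with eigenvalue $\gamma$. Heredity gives $X_k\subset S_k$, so
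\[
  v\coloneqq z-\sum_{x\in S_{k+1}}z(x)\varphi_x^{k+1}=\sum_{x\in H_{k+1}}z(x)\varphi_x^{k+1}
\]
lies in $V_S$. This function vanishes on $\N_k$, and $\semi{v}^2\lesssim\norm{B_kz}^2=\gamma$.

For any representation $\bfv$ of $v$, Lemma~\ref{lem:holes} gives $w_k=z$ on $H_{k+1}$. Thus $w_k-z\in\ker B_k$, which is orthogonal to $z$. With~\eqref{eq:tail} we obtain $1\le\norm{w_k}_{\N_k}=\norm{v-w_k}_{\N_k}\lesssim\norm{\bfv}$.
\end{proof}

\begin{corollary}\label{cor:components}
If $S$ is hereditary and all components of its hole graphs have at most $q\ge1$ vertices, then $\Lambda(S)\lesssim q^2$. In particular, filled masks satisfy $\Lambda(S)\lesssim1$, and hereditary masks of depth $L$ satisfy $\Lambda(S)\lesssim16^L$.
\end{corollary}

\begin{proof}
The matrix $B_k^\intercal B_k$ is block diagonal with respect to the components. Let $z$ be a unit eigenvector of one block with eigenvalue $\mu>0$. Choose signs $\sigma(x)=\pm1$ that alternate along a spanning tree of the component, and let $\sigma=0$ elsewhere. By the Cauchy--Schwarz inequality along tree paths, any two values of $\sigma z$ on the component differ by at most $\sqrt{q\mu}$.

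If $B_k\sigma=0$, then $z\perp\sigma$, so $\sigma z$ has mean zero. Otherwise there is an edge $xy\in\E_k$ with $x$ in the component and either $y\notin X_k$ or $\sigma(x)=\sigma(y)$. On this edge we use $|z(x)+z(y)|\le\sqrt\mu$. In every case we find a vertex $x$ of the component with $|z(x)|\le\sqrt{q\mu}$. Hence $|z|\le2\sqrt{q\mu}$ everywhere, and $1\le4q^2\mu$.

For filled masks we can take $q=1$, and in general $q=4^L$.
\end{proof}

The first special case is close to the classical results on nested selections cited in the introduction. The second one cannot be improved.

\begin{theorem}[Unstable tree masks]\label{thm:tree}
For every $L\ge5$ there is a tree mask of depth $L$ with $V_S=U^L$ and $\Lambda(S)\gtrsim16^L$.
\end{theorem}

The proof is given in Appendix~\ref{app:tree}. On this mask, multigrid needs on the order of $16^L$ cycles to halve the error. Richardson iteration in the nodal basis of the same space needs only on the order of $4^L$ steps. Remark~\ref{rem:threshold} shows that threshold marking can generate the mask. Remark~\ref{rem:random} shows that random marking on one level already gives $\Lambda(S)\gtrsim L^2$.

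\subsection{Arbitrary masks}

Without heredity, a constraint can skip a level, and the loss becomes exponential.

\begin{theorem}[Exponentially unstable masks]\label{thm:exp}
Let $L\ge4$ and let $p$ be an integer with $1\le p<|\N_{L-2}|$. There is a mask $S$ of depth $L$ with $V_S=U^L$ and the following properties.
\begin{enumerate}
\item Every mask $S'\supset S$ with $|S'\setminus S|\le|S|/(400p)$ satisfies $\Lambda(S')\gtrsim9^p$.
\item There is a hat function $v\in U^L$ such that every $\bfu\in\R^S$ with $\semi{v-\fem(\bfu)}\le c_0$ satisfies $\norm{\bfu}\gtrsim3^p$. Here $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:exp}. The second property does not refer to any solver. For the largest $p$, any network that uses this mask needs outputs of size $\exp(c4^L)$ to approximate a single hat function to a fixed accuracy.

The rule~\eqref{eq:rule} also leads to doubly exponential growth if all triangles in the supports of active functions may be marked. This is proved in Appendix~\ref{app:support}.

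\begin{theorem}[Unstable support masks]\label{thm:support}
For every $L\ge5$ there is a support mask of depth $L$ with $\Lambda(S)\gtrsim2^{2^{L-1}}$.
\end{theorem}

\section{Mask repair}\label{sec:repair}

\subsection{Local filling}

\begin{definition}[Hull]
For a mask $S$ let $S^\circ_k$ be the set of all $y\in\N_k$ such that $\varphi_y^k(x)\ne0$ for some $(j,x)\in S^{\ge k}$. The \emph{hull} $\widehat S$ is given by
\[
  \widehat S_k\coloneqq S_k^\circ\cup\{\text{midpoints of edges of $\T_{k-1}$ with both endpoints in $S^\circ_k$}\}.
\]
\end{definition}

The mask $S^\circ$ consists of $S$ and all its ancestors. This follows by iterating the identity $\varphi^k_y=\sum_{y'}\varphi^k_y(y')\varphi^{k+1}_{y'}$, whose terms are nonnegative. The parents of a midpoint added on level $k$ sit at nodes of $S_k^\circ\cap\N_{k-1}\subset S^\circ_{k-1}$. The midpoint itself is not a node of $\T_{k-1}$, so it forces no further additions. Hence $\widehat S$ is a filled mask containing $S$, and $\Lambda(\widehat S)\lesssim1$ by Corollary~\ref{cor:components}.

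\begin{remark}[Filling inside a CNN]
For hereditary masks $S^\circ=S$, and thus $|\widehat S|\le4|S|$. The midpoints to be activated on level $k+1$ are those at which the prolongation of the indicator image of $X_k$ exceeds $3/4$. They are found by a strided convolution, a transposed strided convolution and a Heaviside activation, all of which are available in~\cite{SE}. After this step, $\mathcal O(\log(1/\varepsilon))$ cycles~\eqref{eq:lmg} reduce the error by a factor $\varepsilon\le1/2$, for every tree mask and every $L$.
\end{remark}

\subsection{Repair with a small fraction of pixels}

The hull of a general mask can be larger than the mask by a factor of order $L$. The first step is to remove this factor. Let $\bfr_{k,x}$ be the coefficient vector of the relation~\eqref{eq:refinement}. It has one entry $2$, one entry $-2$ and six entries $-1$, and we call it a \emph{refinement vector}. A mask $F$ has a \emph{local kernel} if the kernel of $\fem$ on $\R^F$ is spanned by refinement vectors supported in $F$.

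\begin{lemma}[Stable extension of linear size]\label{lem:extension}
Every mask $S$ is contained in a mask $S^+$ of the same depth that has a local kernel and satisfies $|S^+|\lesssim|S|$ and $\Lambda(S^+)\lesssim1$.
\end{lemma}

Two pixels are called \emph{adjacent} if they occur in a common refinement vector. Components of a set of pixels are taken with respect to this relation.

\begin{lemma}[Separators]\label{lem:separator}
For every finite set $Y$ of pixels and every integer $s\ge1$ there is $W\subset Y$ with $|W|\lesssim|Y|/\sqrt s$ such that all components of $Y\setminus W$ have at most $100s$ pixels.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:repair}. The last ingredient bounds the damage done by switching off small components. It uses the integrality of the characteristic polynomial, a device familiar from L\"uck's approximation theorem~\cite{Luck}.

\begin{lemma}[Removing small components]\label{lem:remove}
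Let $S'\subset F$ be masks and let $F$ have a local kernel. If all components of $Z\coloneqq F\setminus S'$ have at most $b$ pixels, then $\Lambda(S')\lesssim40^b\Lambda(F)$.
\end{lemma}

\begin{proof}
Let $R$ be the matrix whose columns are the refinement vectors supported in $F$, and let $R_Z$ consist of its rows with indices in $Z$. The absolute column sums of $R$ equal $10$ and its absolute row sums are at most $4$. Thus $\norm{R}^2\le40$.

The integer matrix $R_ZR_Z^\intercal$ is positive semidefinite and block diagonal with respect to the components of $Z$. The product of the nonzero eigenvalues of a block is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. It has at most $b$ factors, each at most $40$. Hence all nonzero singular values of $R_Z$ are at least $40^{-b/2}$.

Let $v\in V_{S'}$ have the representation $\bfv'\in\R^{S'}$, and choose a representation $\bfv\in\R^F$ with $\norm{\bfv}^2\le\Lambda(F)\semi{v}^2$. Since the kernel is local, $\bfv-\bfv'$ is in the range of $R$. Therefore $\bfv|_Z$ is in the range of $R_Z$, and there is $\bfz$ with
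\[
  R_Z\bfz=\bfv|_Z,\qquad\norm{\bfz}\le40^{b/2}\norm{\bfv}.
\]
The vector $\bfv-R\bfz$ represents $v$, is supported in $S'$, and has norm $\lesssim40^{b/2}\norm{\bfv}$.
\end{proof}

\begin{theorem}[Repair of arbitrary masks]\label{thm:repair}
There is an absolute constant $C$ such that every mask $S$ satisfies $\Lambda(S)\le e^{C|S|}$. For every $\delta\in(0,1]$ there is a mask $S'\supset S$ of the same depth with $|S'\setminus S|\le\delta|S|$ and $\Lambda(S')\le e^{C/\delta^2}$.
\end{theorem}

\begin{proof}
Let $F\coloneqq S^+$ be given by Lemma~\ref{lem:extension}. The first claim is Lemma~\ref{lem:remove} with $S'=S$ and $b=|F|\lesssim|S|$.

For the second claim, apply Lemma~\ref{lem:separator} to $Y\coloneqq F\setminus S$ with $s\coloneqq\lceil C'\delta^{-2}\rceil$. If the absolute constant $C'$ is large enough, then $|W|\le\delta|S|$. Now use Lemma~\ref{lem:remove} with $S'\coloneqq S\cup W$ and $b\coloneqq100s$.
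\end{proof}

Since $V_{S'}\supset V_S$, the repair does not increase the Galerkin error in the energy norm. The theorem can also be read as a statement on nonlinear approximation. Every linear combination $v$ of $n$ hat functions of arbitrary levels is a combination of at most $(1+\delta)n$ hat functions with $\norm{\bfv}^2\le e^{C/\delta^2}\semi{v}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) combines Theorem~\ref{thm:criterion}, Corollary~\ref{cor:components} and Theorem~\ref{thm:tree}. The upper bounds in (ii) and (iii) are Theorem~\ref{thm:repair}. The lower bound in (ii) is Theorem~\ref{thm:exp} with $p=|\N_{L-2}|-1\simeq4^L\simeq|S|$. For the lower bound in (iii), take $p=\lfloor1/(400\delta)\rfloor$ and any large $L$ if $\delta\le1/400$, and use~\eqref{eq:bessel} otherwise.
\end{proof}

\section{Outlook}\label{sec:outlook}

We determined the worst conditioning of hereditary and of arbitrary masks, and showed that a small fraction of additional pixels makes any mask uniformly stable.

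The exact price of this fraction remains open. The logarithm of the best bound in Theorem~\ref{thm:main}(iii) lies between the orders $\delta^{-1}$ and $\delta^{-2}$. Furthermore, we gave a convolutional implementation only for the filling of hereditary masks. We do not know whether the repair in Theorem~\ref{thm:repair} has one.

The analysis is restricted to linear elements on the dyadic triangulations of the square. Higher dimensions and splines are natural next cases. It would also be useful to measure $\gamma(S)$ on the masks predicted by trained networks.

\appendix

\section{Proofs of the lower bounds}\label{app:examples}

\subsection{Tree masks}\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $k\coloneqq L-1$ and $M\coloneqq2^k\ge16$, and measure coordinates in units of $h_k$. Start at $(4,4)$ and traverse the sequence of steps
\[
  (1,0)^{M-8}\,(1,1)^2\,(0,1)^2\,(-1,0)^{M-4}\,(0,1)^2\,(1,1)^2
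\]
a total of $M/8-1$ times, where exponents denote repetition. This gives a meandering path in $\T_k$ with $p=(2M-4)(M/8-1)\simeq4^L$ edges. It stays in $[2,M-2]^2$, and no edge of $\T_k$ joins two of its nonconsecutive nodes. Mark all triangles on the levels $1,\dots,k$, except the triangles of $\T_k$ with an edge on the path. This defines a tree mask with $S_j=\N_j$ for $j\le k$.

The midpoint of an interior edge $xy$ of $\T_k$ is a hole of level $L$ exactly if both triangles at $xy$ are unmarked. Suppose this holds for an edge that is not on the path. Then one endpoint, say $y$, is off the path. Hence the other edge at $x$ of each of the two triangles is on the path, and the path turns at $x$. Each turn gives one such edge. In the first period their free ends $y$ are
\[
  (M-4,5),\quad(M-3,6),\quad(M-3,7),\quad(3,9),\quad(3,10),\quad(4,11),
\]
where the last one occurs only if the path continues. In later periods they are shifted by multiples of $(0,8)$, so they are distinct interior nodes.

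The edges whose midpoints are holes thus form a tree, which has at most $2p$ edges and degrees at most three. Every interior node has an edge outside this tree, so it lies in a marked triangle. Therefore $X_k=\N_k$, and $\E_k$ is the edge set of the tree. On a tree, $B_k$ is surjective. So every function in $U^L$ agrees on $H_L$ with a function in $U^k$, which gives $V_S=U^L$.

Let $\sigma=\pm1$ alternate on the tree. Let $d$ be the tree distance from the starting point and $\bar d$ its mean over the tree. The vector $z\coloneqq\sigma(d-\bar d)$, extended by zero, is orthogonal to $\ker B_k$ and satisfies
\[
  \norm{B_kz}^2\le2p,\qquad\norm{z}^2\ge\sum_{j=0}^p(j-\bar d)^2\ge p^3/12 .
\]
Hence $\gamma(S)\le24/p^2$, and Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\begin{remark}[Threshold marking]\label{rem:threshold}
Choose $g\in L^2(D)$ orthogonal to $U^L$, nonzero on each triangle of $\M_{L-1}$ and zero elsewhere. For $f=g$, all Galerkin solutions in subspaces of $U^L$ vanish. The residual indicator of a triangle $T$ of size $h_T$ is then $h_T\norm{g}_{L^2(T)}$. Every triangle of level at most $L-2$ contains a member of $\M_{L-1}$, because $\E_{L-1}$ has no cycle. So $L-1$ refinement steps with a sufficiently small positive threshold generate the mask above. By continuity, the same is true for $f=g+tf_0$ with any $f_0\in L^2(D)$ and small $t$. The Galerkin solution can thus be a multiple of any given function in $U^L$.
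\end{remark}

\begin{remark}[Random marking]\label{rem:random}
Mark all triangles below level $L-1$, and mark those of level $L-1$ independently with a fixed probability $\theta\in(0,1)$. A horizontal path with $p$ edges in the interior of $D$ is touched by at most $6(p+1)$ triangles of $\T_{L-1}$. Suppose that among these, exactly the ones with an edge on the path are unmarked. Then the path is a component of the hole graph, no further edge of $\E_{L-1}$ meets it, and $\gamma(S)\le24/p^2$ as above. For $p=\lfloor c_\theta L\rfloor$ with small $c_\theta>0$ and large $L$, this event has probability at least $2^{-L}$. There are $\gtrsim4^L/L$ locations with disjoint sets of triangles. Hence $\Lambda(S)\gtrsim c_\theta^2L^2$ with probability tending to one as $L\to\infty$.
\end{remark}

\subsection{Arbitrary masks}\label{app:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $k\coloneqq L-2$. Run through $\N_k$ row by row in alternating directions, and cut $J\coloneqq\lfloor|\N_k|/(p+1)\rfloor$ disjoint paths with $p$ edges out of this tour. For each such path $a_0,\dots,a_p$ define the points
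\[
  x_0\coloneqq a_0,\qquad x_j\coloneqq\tfrac34a_{j-1}+\tfrac14a_j\quad(1\le j\le p).
\]
The mask $S$ contains all pixels up to level $L$ with the following exceptions for each path. On level $k+1$ we remove $a_{j-1}$ and $(a_{j-1}+a_j)/2$ for $1\le j\le p$. On level $L$ we remove $x_0,\dots,x_p$.

Arbitrary values at the points $x_j$ of all paths can be interpolated by a function in $U^k$, since its values at $a_0,a_1,\dots$ can be chosen successively. Hence $V_S=U^L$.

Call a path \emph{intact} for a mask $S'\supset S$ if all active hat functions of levels above $k$ vanish at $x_0,\dots,x_p$. All paths are intact for $S$. A hat function of level above $k$ that is nonzero at some $x_j$ has its node on that path, so each added pixel affects at most one path. From $|\N_k|\ge4^{L-3}$ and $|S|\le4^{L+1}/3$ we get
\[
  J\ge\frac{|\N_k|}{4p}>\frac{|S|}{400p}.
\]
For $S'$ as in the first claim, some path is therefore intact.

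Fix this path, and let $\bfu\in\R^{S'}$ represent a function $u\in U^L$, with partial sum $w_k$. Then $w_k(x_j)=u(x_j)$, that is,
\[
  w_k(a_0)=u(x_0),\qquad w_k(a_j)=4u(x_j)-3w_k(a_{j-1}).
\]
Solving this recursion and using~\eqref{eq:tail} gives
\begin{equation}\label{eq:functional}
  \norm{\bfu}\gtrsim|w_k(a_p)-u(a_p)|=3^p|\ell(u)|,
\end{equation}
where
\[
  \ell(u)\coloneqq u(x_0)+4\sum_{j=1}^p(-3)^{-j}u(x_j)-(-3)^{-p}u(a_p).
\]
The function $v\coloneqq\varphi^L_{x_0}$ has $\ell(v)=1$ and $\semi{v}=2$. This proves the first claim.

The weights of $\ell$ sum to zero. The point $x_j$ is joined to $x_0$ by at most $4j$ horizontal and vertical edges of $\T_L$, and $a_p$ by $4p$ such edges. Thus $|\ell(u)|\lesssim\sum_{j\ge1}3^{-j}\sqrt j\,\semi{u}\lesssim\semi{u}$ for $u\in U^L$. If $\bfu\in\R^S$ and $\semi{v-\fem(\bfu)}\le c_0$ with $c_0$ small enough, then $\ell(\fem(\bfu))\ge\frac12$. The second claim now follows from~\eqref{eq:functional}.
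\end{proof}

\subsection{Support masks}\label{app:support}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $k\coloneqq L-2$, $M\coloneqq2^k\ge8$ and $p\coloneqq2M-9$. In units of $h_k$, put
\[
  a_{2i}\coloneqq(i+2,3),\qquad a_{2i+1}\coloneqq(i+2,2)\qquad(0\le i\le M-4).
\]
The triangles $T_j\coloneqq\conv\{a_j,a_{j+1},a_{j+2}\}\in\T_k$, $0\le j\le p$, form a horizontal strip.

\begin{enumerate}[label=(\roman*),wide]
\item \textbf{Marking.} Below level $k$ all triangles are marked. On level $k$ we leave unmarked exactly the $T_j$ and the triangles sharing an edge with one of them. The midpoints of all edges of the $T_j$ then belong to $H_{k+1}$.

Each unmarked triangle has only interior vertices, at least two of them in the rows $2$ and $3$. Hence every node $(i,l)\in\N_k$ lies in a marked triangle. For $l\ge3$ take the one with further vertices $(i,l+1)$ and $(i+1,l+1)$. For $l\le2$ take the one with further vertices $(i,l-1)$ and $(i-1,l-1)$. Thus $\N_k\subset S_{k+1}$.

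On level $k+1$ we leave unmarked exactly the middle children of the unmarked triangles, all corner children of $T_0$, and the corner child of each $T_j$ at $a_j$. Every marked triangle of this level has a marked parent or a vertex in $\N_k$. So we obtain a support mask.

\item \textbf{Holes of level $L$.} The three edge midpoints of the middle child of $T_0$ are holes, and so are the points
\[
  x_j\coloneqq\tfrac14(2a_j+a_{j+1}+a_{j+2}),\qquad1\le j\le p .
\]
We call these the \emph{inner holes}. There is no other hole $x\in H_L$ outside $T_0$, as the following four cases show.
\begin{itemize}
\item If $x\in\N_k$, then $x$ lies in a child of a marked triangle, and all such children are marked.
\item If $x$ is the midpoint of an edge of $\T_k$, then it lies in two corner children of one triangle other than $T_0$. At least one of them is marked.
\item If $x$ is a quarter point of an edge of $\T_k$, then it lies in corner children of two triangles other than $T_0$ at the same vertex. At least one of them is marked, since the $a_j$ are distinct.
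\item Otherwise $x$ is the midpoint of the common edge of a middle child and a corner child. The latter is unmarked only if $x=x_j$ for some $j$.
\end{itemize}

\item \textbf{Test function.} Define $z_0\coloneqq1$, $z_1\coloneqq0$ and $z_{j+2}\coloneqq-z_{j+1}-2z_j$. Let $z\in U^k$ have the value $z_j$ at $a_j$ for $0\le j\le p+2$ and vanish at all other nodes. Then
\[
  v\coloneqq z-\sum_{x\in S_L}z(x)\varphi_x^L=\sum_{x\in H_L}z(x)\varphi^L_x
\]
lies in $V_S$. It vanishes on $\N_k$, because the first case above also covers the vertices of $T_0$. Since $z(x_j)=0$, only holes in $T_0$ contribute, and $\semi{v}\lesssim1$.

A hat function of level $k+1$ that is nonzero at an inner hole sits at an edge midpoint of some $T_j$, so it is inactive. Every representation $\bfv$ of $v$ therefore has $w_k=v=z$ at the inner holes. The three inner holes in $T_0$ are not collinear, so $w_k=z$ on $T_0$. The points $x_1,x_2,\dots$ then give $w_k(a_j)=z_j$ for all $j$.

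Finally, $Q_j\coloneqq2z_j^2+z_jz_{j+1}+z_{j+1}^2$ satisfies $Q_0=2$ and $Q_{j+1}=2Q_j$. Hence $\max\{z_{p+1}^2,z_{p+2}^2\}\ge Q_{p+1}/4=2^p$. By~\eqref{eq:tail} we get $\norm{\bfv}^2\gtrsim2^p$, where $p=2^{L-1}-9$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs of the repair lemmas}\label{app:repair}

\subsection{Truncation of filled masks}

\begin{lemma}\label{lem:truncation}
Let $F$ be a filled mask and $t\ge1$ with $F^{\ge t}\neq\emptyset$. Then $F^{\ge t}$ has a local kernel, and $\Lambda(F^{\ge t})\lesssim1+|F_t|^2$.
\end{lemma}

\begin{proof}
The holes in this proof are those of $F$. Let $v\in V_{F^{\ge t}}$. It has a representation with $w_{t-1}=0$, so $v=0$ on $H_t$ by Lemma~\ref{lem:holes}.

By Corollary~\ref{cor:components}, $v$ also has a representation $\bfv\in\R^F$ with $\norm{\bfv}\lesssim\semi{v}$. Its partial sum $w_t$ satisfies $w_t=v=0$ on $H_t\subset H_{t+1}$, and $\semi{w_t}\lesssim\semi{v}$ by~\eqref{eq:bessel}. From any node of $F_t$, a zero of $w_t$ is reached in at most $|F_t|$ horizontal steps. Thus $\norm{w_t}_{\N_t}^2\le|F_t|^2\semi{w_t}^2$. The decomposition $v=w_t+\sum_{k>t}v^k$ proves the bound for $\Lambda$.

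Now let $\bfv\in\R^{F^{\ge t}}$ with $\fem(\bfv)=0$. Its partial sums $w_k$ vanish for $k<t$ and for large $k$. Comparing the levels one by one shows
\[
  \bfv=\frac12\sum_{k\ge t}\sum_{x\in\N_k}w_k(x)\,\bfr_{k,x}.
\]
By Lemma~\ref{lem:holes}, $w_k=0$ on $H_{k+1}$. Suppose $w_k(x)\ne0$. Then $x\in F_{k+1}$, and $x\in F_k$ by heredity. If the midpoint of an edge $xy$ of $\T_k$ were in $H_{k+1}$, then $y\notin F_{k+1}$, because $F$ is filled. So $w_k$ would vanish at $y$ and at the midpoint, and hence at $x$. This contradiction shows that $\bfr_{k,x}$ is supported in $F^{\ge t}$.
\end{proof}

\subsection{Stable extension of linear size}

We delete from the hull the long chains of ancestors above isolated clusters. The same shortcut gives quadtree meshes of linear size in~\cite{BEG}. Here the remaining pieces are almost orthogonal by~\eqref{eq:scs}.

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
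Let $n\coloneqq|S|$, and let $m\ge1$ be an integer that is fixed in step (iii).

\begin{enumerate}[label=(\roman*),wide]
\item \textbf{Cluster tree.} For $k\ge1$, link two pixels of $S^{\ge k}$ if their positions have distance at most $6h_k$. The classes of pixels connected by chains of links are the \emph{$k$-clusters}. Each $(k+1)$-cluster $G'$ lies in a unique $k$-cluster $G$, and we call $(k+1,G')$ a child of $(k,G)$. This defines a finite tree with root $(1,S)$.

To the vertex $(k,G)$ we attach the pixels $\{k\}\times\widehat G_k$, where $\widehat G$ is the hull of the mask $G$. Each attached pixel has distance less than $2h_k$ from some position in $G$. Its support lies within distance $3h_k$ of that position. This has the following consequence.
\begin{quote}
$(\ast)$ If hat functions attached to $(k,G)$ and $(j,G')$ with $j\ge k$ have intersecting supports, then $G'\subset G$.
\end{quote}
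In particular, different vertices carry disjoint sets of pixels. Moreover, the two endpoints of an edge that is filled on level $k$ stem from pixels at distance less than $4h_k$, which lie in the same $k$-cluster. Hence, on level $k$, the hull of a union of $k$-clusters is the union of their hulls.

\item \textbf{Deleting chains.} Any two clusters are nested or disjoint, so fewer than $2n$ different sets $G$ occur. The levels $k$ for which a given $G$ is a $k$-cluster form an interval $[\alpha_G,\beta_G]$. Let $\tau_G$ be the largest integer $k\in[0,\beta_G]$ with $\diam G\le h_k$, where the diameter refers to the positions. If $\tau_G\ge\alpha_G+m$, we delete the vertices
\[
  (k,G),\qquad\alpha_G\le k<\tau_G .
\]
Each of them has the single child $(k+1,G)$. Let $S^+$ consist of all pixels attached to the remaining vertices. A pixel $(k,x)\in S$ lies in a $k$-cluster $G$ with $\beta_G=k$, and $(k,G)$ is not deleted. So $S\subset S^+$, and both masks have the same depth.

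The remaining vertices form a forest. The pixels attached to one of its trees form a \emph{piece} $P$ of $S^+$. The root $(t,G)$ of this tree has $t=1$ or $\diam G\le h_t$, so $|P_t|\lesssim1$.

Add to $P$ all pixels of the levels below $t$. The resulting mask is hereditary. Indeed, if $(k+1,G')$ is a child of $(k,G)$, the parents of the pixels attached to it lie in $\widehat{G'}_k\subset\widehat G_k$. The mask is also filled, by the last sentence of step (i). By Lemma~\ref{lem:truncation}, each piece has a local kernel and satisfies $\Lambda(P)\le C_1$, with $C_1$ independent of $m$.

\item \textbf{Stability and kernel.} Take two hat functions from different pieces with intersecting supports. By $(\ast)$, one of their vertices is an ancestor of the other. The path between the two vertices contains a deleted vertex, and hence a whole deleted chain. So the two levels differ by more than $m$.

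Define
\[
  \Phi(\bfv)\coloneqq\sum_{|k-j|>m}\int_D\scpr{\nabla v^k,\nabla v^j}\,\mathrm dx .
\]
By~\eqref{eq:scs}, $|\Phi(\bfv)|\le C_22^{-m/2}\norm{\bfv}^2$ with an absolute constant $C_2$. Let $v=\sum_Pv_P$ be any decomposition with $v_P\in V_P$. Choose representations $\bfv_P\in\R^P$ with $\norm{\bfv_P}^2\le C_1\semi{v_P}^2$, and put $\bfv\coloneqq\sum_P\bfv_P$. All interactions between different pieces are contained in $\Phi$, so
\[
  \semi{v}^2=\sum_P\semi{v_P}^2+\Phi(\bfv)-\sum_P\Phi(\bfv_P)\ge\big(C_1^{-1}-2C_22^{-m/2}\big)\norm{\bfv}^2 .
\]
We fix $m$ such that the bracket is at least $1/(2C_1)$. Then $\Lambda(S^+)\le2C_1$. The estimate also shows that $v=0$ forces all $v_P$ to vanish. The kernel of $\fem$ on $\R^{S^+}$ is thus the direct sum of the kernels on the pieces, and it is local.

\item \textbf{Counting.} For each set $G$, at most $m$ vertices $(k,G)$ with $k\le\tau_G$ remain. Each carries $\mathcal O(1)$ pixels, since $\diam G\le h_k$. These vertices contribute $\mathcal O(n)$ pixels.

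For the other vertices we use the farthest point ordering $x_1,x_2,\dots$ of the distinct positions in $S$, cf.~\cite{Gonzalez}. Here $x_1$ is arbitrary, $r_1\coloneqq\infty$, and $x_i$ maximizes the distance $r_i$ to $\{x_1,\dots,x_{i-1}\}$. The numbers $r_i$ are nonincreasing. For each $r>0$, every position is within distance $r$ of a point $x_i$ with $r_i>r$.

Consider a pixel attached to $(k,G)$ with $k>\tau_G$, and let $x$ be a position in $G$ within distance $2h_k$ of it. As $\diam G>h_k$, some position in $G$ is farther than $h_k/2$ from $x$. Following a chain of links, we find a position $x'$ whose distance from $x$ lies in $(h_k/2,13h_k/2]$.

Choose points $x_i$ and $x_{i'}$ with $r_i,r_{i'}>h_k/8$ within distance $h_k/8$ of $x$ and $x'$, respectively. They are distinct and less than $7h_k$ apart. For $l\coloneqq\max\{i,i'\}$ we thus have
\[
  h_k/8<r_l<7h_k,
\]
and $x_l$ is within distance $9h_k$ of the pixel. We charge the pixel to $x_l$. Each position is charged on at most six levels and by $\mathcal O(1)$ pixels per level. Therefore $|S^+|\lesssim n$.\qedhere
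\end{enumerate}
\end{proof}

\subsection{Separators}

The following argument adapts the randomly dilated squares of~\cite{SW} to pixels of all levels.

\begin{proof}[Proof of Lemma~\ref{lem:separator}]
A pixel adjacent to $(k,x)$ has level at least $k-1$, and its position is within distance $2h_k$ of $x$.

If $|Y|<s$, take $W=\emptyset$. Otherwise, for a half-open dyadic square $Q$ of side $h_t$, let $Y(Q)$ be the set of pixels in $Y$ with level at least $t$ and position in $Q$. The square $[0,1)^2$ has $Y(Q)=Y$. So we can choose $Q$ with $|Y(Q)|\ge s$ and $t$ maximal. By maximality, every dyadic square $Q'$ of the same size has $|Y(Q')|\le4(s-1)+1\le4s$.

Let $d(x)$ be the distance from $x$ to the centre of $Q$. For $r\in[h_t,2h_t]$ put
\[
  Y_r\coloneqq\{(k,x)\in Y:k\ge t,\ d(x)\le r\},\qquad
  W_r\coloneqq\{(k,x)\in Y_r:k=t\text{ or }d(x)>r-2h_k\}.
\]
The set $Y_r$ contains $Y(Q)$ and is covered by $25$ dyadic squares of side $h_t$. Hence $s\le|Y_r|\le100s$. No pixel of $Y_r\setminus W_r$ is adjacent to a pixel of $Y\setminus Y_r$.

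Choose $r$ uniformly at random. A given pixel of level $t+j$ lies in $W_r$ with probability at most $2^{1-j}$. The set $Y_{2h_t}$ contains at most $\min\{25\cdot4^j,100s\}$ pixels of that level. Therefore
\[
  \mathbb E|W_r|\lesssim\sum_{j\ge0}2^{-j}\min\{4^j,s\}\lesssim\sqrt s .
\]
Fix $r$ with $|W_r|\lesssim\sqrt s$, put $W_r$ into $W$, and repeat the procedure with $Y\setminus Y_r$ in place of $Y$. There are at most $|Y|/s$ rounds, so $|W|\lesssim|Y|/\sqrt s$. Every component of $Y\setminus W$ lies in one of the sets $Y_r$ or in the final remainder of fewer than $s$ pixels.
\end{proof}

\end{document}
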